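# Approximate Confounder Selection: Guarantees and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The disjunctive cause criterion removes all confounding whenever some subset of the measured covariates does. We ask what can be guaranteed when the best subset is only nearly unbiased, with worst-case bias at most $e^{-L}$. We work in linear Gaussian models with hidden variables and walk-summable bounds on the coefficients. The standard criteria may then have a bias that does not vanish as $L\to\infty$. We give a variant of the disjunctive cause criterion whose bias is $O(\log L/L)$, whatever the number of variables. It uses two scores per covariate, and its rate is optimal among all rules based on these scores. Complete structural knowledge does not remove the exponential loss: unless P = NP, no polynomial-time algorithm guarantees bias $o(1/L^2)$.

## 1. Introduction

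Advice on confounder selection is usually justified by a theorem that assumes confounding can be removed exactly. Guo, Lundborg and Zhao (2022) compare the main criteria by the strength of this assumption. Selecting the common causes of treatment and outcome works when every relevant covariate is measured. Selecting all pre-treatment covariates works when the measured covariates are jointly sufficient. The disjunctive cause criterion of VanderWeele and Shpitser (2011) selects the causes of either variable, and it needs only that *some* subset of the measured covariates is sufficient. Given the causal graph, this also makes the exact problem solvable in linear time (van der Zander, Liśkiewicz and Textor, 2019).

An investigator can seldom claim more than that some subset is nearly sufficient. As Guo, Lundborg and Zhao (2022, §3.2) point out, following Richardson, Robins and Wang (2018), the disjunctive cause criterion can then do worse than adjusting for everything. This raises the question studied here: *if some subset of the measured covariates has small bias, is there a criterion that is guaranteed to select a set with small bias?*

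Several lines of work quantify the bias of a given set. Greenland (2003) and Ding and Miratrix (2015) weigh confounding bias against collider bias in small graphs. The latter authors' analysis of the "butterfly" graph is the case of our problem with one measured covariate; see Pearl (2015) for a dissenting reading of it. Chaudhuri and Richardson (2003) order partial correlations in singly connected graphs. Other work trades bias for variance. Choo et al. (2024) bound the error from replacing a sufficient set by an approximate Markov blanket, and Rutsch, Magliacane and van der Pas (2025) prune the search for the set of smallest mean squared error. To our knowledge, no guarantee relative to the least biased subset is available for general graphs with hidden variables, short of exhaustive search.

We give such a guarantee and show that it cannot be improved much. The criterion ranks each covariate by the fraction of its total connection to treatment and outcome that is causal. If the best subset has bias at most $\beta$, a suitable cutoff in this ranking has bias of order at most
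$$
\frac{\log\log(1/\beta)}{\log(1/\beta)},
$$
with no dependence on the size of the graph. A matching lower bound holds for all rules that use the same information. A lower bound of order $1/\log^2(1/\beta)$ holds for all polynomial-time algorithms, unless P = NP.

Section 2 states the objective. Section 3 presents the results according to the structural knowledge they require, and Section 4 discusses what remains open. Proofs are in the Appendix.

## 2. The objective of approximate selection

Let $\mathcal G$ be a directed acyclic graph over a treatment $A$, an outcome $Y$ and a set $Z$ of pre-treatment covariates. The only edge out of $\{A,Y\}$ is $A\to Y$, and we ignore this edge when speaking of paths and walks. The covariates in $S\subseteq Z$ are measured and the others are hidden.

### 2.1 Worst-case bias

Each edge $u\to v$ with $u\in Z$ carries a weight $w(u,v)>0$ that bounds its strength. For all other pairs, $w(u,v)=0$. We call $(\mathcal G,w,S)$ an *instance*. Writing $X_A=A$, we consider the models
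$$
X_v=\sum_{u\in Z}b(u,v)X_u+\xi_v\quad(v\in Z\cup\{A\}),\qquad
Y=\theta A+\sum_{u\in Z}b(u,Y)X_u+\xi_Y, \tag{1}
$$
where the errors are independent standard normal and $|b(u,v)|\le w(u,v)$.

**Definition 1.** For $C\subseteq S$, let $\theta_C$ be the coefficient of $A$ in the population regression of $Y$ on $(A,X_C)$. Define
$$
\operatorname{bias}(C)\equiv\max_{|b|\le w}|\theta_C-\theta|,\qquad
\beta^*\equiv\min_{C\subseteq S}\operatorname{bias}(C).
$$

Thus $\operatorname{bias}(C)=0$ says that $C$ controls for confounding in every compatible model. The premise of the disjunctive cause criterion is $\beta^*=0$.

Let $W$ be the symmetric $Z\times Z$ matrix with entries $w(u,v)+w(v,u)$. Let $w_A=(w(u,A))_{u\in Z}$ and $w_Y=(w(u,Y))_{u\in Z}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and fix $\rho\in(0,1)$.

**Assumption 1** (Walk-summability). $\|W\|\le\rho$, $\|w_A\|\le1$ and $\|w_Y\|\le1$.

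This adapts the condition of Malioutov, Johnson and Willsky (2006) to directed graphs. It limits the combined strength of the edges, but not the number of variables or their degrees. All instances below satisfy Assumption 1. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend on $\rho$ alone.

**Remark 1** (Binary treatment). Suppose the equation for $A$ in (1) defines a latent index, and the treatment is the indicator that this index is positive, as in Ding and Miratrix (2015, §3). The bias of the back-door formula is then within constant factors of the bias in Definition 1; see Appendix A.1. The four theorems below therefore hold for this binary treatment too.

### 2.2 Stability

Call a selection rule *stable* if the bias of its output tends to zero as $\beta^*\to0$, uniformly over instances. The standard criteria are not stable. The lower bounds in the next two examples follow from Lemma A.1.

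**Example 1.** Consider $A\leftarrow U_1\to V\leftarrow U_2\to Y$, with all four weights equal to $\rho/2$ and $S=\{V\}$. Add edges $V\to A$ and $V\to Y$ of weight $\eta\le1/2$. Then $\operatorname{bias}(\emptyset)\lesssim\eta$. The common cause, pre-treatment and disjunctive cause criteria all select $V$, and $\operatorname{bias}(\{V\})\gtrsim1$ however small $\eta$ is.

The obvious repair is to ignore weak causes. This fails as well.

**Example 2.** To Example 1 add $\lfloor1/(2\eta^2)\rfloor$ measured covariates, each with edges of weight $\eta$ into $A$ and $Y$. Adjusting for the new covariates alone gives bias $\lesssim\eta$. However, all measured covariates are equally strong causes of $A$ and $Y$, so a cutoff on causal strength selects all of them or none. Both choices have bias $\gtrsim1$.

## 3. Approaches to approximate selection

In Example 2, what sets $V$ apart is that its causal effects are small *relative to its other connections*. We now make this precise. A walk may follow edges in either direction and may repeat vertices and edges. Its weight is the product of the weights of the edges it traverses, counted with multiplicity.

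**Definition 2** (Causal share). For $v\in Z$, let $s_v$ be the total weight of the directed paths from $v$ to $\{A,Y\}$. Let $f_v$ be the total weight of all walks that start at $v$ and end on their first visit to $\{A,Y\}$. The *causal share* of $v$ is
$$
h_v\equiv s_v/f_v\in[0,1],
$$
with $0/0=0$. The *relative disjunctive cause criterion* with cutoff $t\in[0,1]$ selects
$$
C_t\equiv\{v\in S:h_v>t\}.
$$

The score $f$ is a weighted Katz (1953) centrality. If we put $s=f=h=1$ at $A$ and $Y$, the scores are the unique solutions of
$$
s_u=\sum_v w(u,v)s_v,\qquad f_u=\sum_v\{w(u,v)+w(v,u)\}f_v\qquad(u\in Z), \tag{2}
$$
where $v$ ranges over all vertices. The cutoff $t=0$ gives the original disjunctive cause criterion.

**Example 2** (continued). The added covariates have causal share one, whereas $h_V\lesssim\eta$. Every cutoff in between selects exactly the added covariates.

### 3.1 Selection with full structural knowledge

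Suppose first that the instance is known, with rational weights. A *back-door walk* is a walk from $A$ to $Y$ whose interior lies in $Z$. An interior occurrence of a vertex is a *collider* if both adjacent edges point into it, and a *non-collider* otherwise. The walk is *open given $C$* if all its colliders and none of its non-colliders are in $C$. Let $\Omega(C)$ be the total weight of the back-door walks that are open given $C$.

**Proposition 1.** *The quantity $\Omega(C)$ is computable in polynomial time. There is $\gamma\in(0,1)$, depending only on $\rho$, such that*
$$
\operatorname{bias}(C)\le\Omega(C)\lesssim\operatorname{bias}(C)^{\gamma}.
$$

There are at most $|S|+1$ distinct sets $C_t$. Let $C_{\mathrm{rel}}$ be one that minimizes $\Omega$ among them. From now on, $0<\beta\le e^{-3}$ and
$$
L\equiv\log(1/\beta).
$$

**Theorem 1** (Stability). *The set $C_{\mathrm{rel}}$ is computable in polynomial time. If $\beta^*\le\beta$, then*
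$$
\operatorname{bias}(C_{\mathrm{rel}})\lesssim\frac{\log L}{L}.
$$

Neither $\beta$ nor $\beta^*$ is needed to compute $C_{\mathrm{rel}}$. When $\beta^*=0$, the proof also gives $\operatorname{bias}(C_0)=0$, which is the theorem of VanderWeele and Shpitser (2011) for the models (1).

The best subset has bias at most $e^{-L}$, so Theorem 1 gives up a great deal. A loss of this kind is unavoidable for efficient algorithms.

**Theorem 2** (Computational limit). *There are $c,\beta_0>0$, depending only on $\rho$, such that the following hold for every fixed $\beta\le\beta_0$.*

1. *It is NP-hard to distinguish instances with $\beta^*\le\beta$ from instances with $\beta^*\ge c/L^2$.*
2. *Unless P = NP, no polynomial-time algorithm returns a set with bias below $c/L^2$ on every instance with $\beta^*\le\beta$.*

The reduction does not rely on a set being accidentally unbiased through cancellation. It uses chains of covariates in which adjusting for one member opens a path that must be blocked by adjusting for its parent. Such a chain can force the selection of an exponentially weak cause, which may be a harmful collider elsewhere.

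### 3.2 Selection with partial structural knowledge

Much of the appeal of the disjunctive cause criterion is that it asks one question about each covariate and does not need the graph. The relative criterion can be used in the same way, provided the cutoff is random. Rough values of the causal shares are enough.

**Theorem 3** (Stability from rough scores). *There is $c_0>0$, depending only on $\rho$, with the following property. Suppose $\beta^*\le\beta$, and suppose we are given numbers $\hat h_v$ with $h_v/\Delta\le\hat h_v\le h_v$ for all $v\in S$, where $\Delta\ge1$. Draw $\log(1/t)$ uniformly from $(0,c_0L/\log L)$ and select $\hat C_t\equiv\{v\in S:\hat h_v>t\}$. Then*
$$
\mathbb E\operatorname{bias}(\hat C_t)\le\mathbb E\,\Omega(\hat C_t)\lesssim(1+\log\Delta)\frac{\log L}{L}.
$$

A *score rule* is any rule, possibly randomized and with unlimited computation, that chooses a subset of $S$ from $\rho$, $\beta$ and the list $(s_v,f_v)_{v\in S}$. Theorem 3 with $\Delta=1$ describes one. Its rate is optimal, including the factor $\log L$.

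**Theorem 4** (Optimality among score rules). *For every sufficiently small $\beta$ and every score rule, there is an instance with $\beta^*\le\beta$ on which the selected set $C$ satisfies*
$$
\mathbb E\operatorname{bias}(C)\gtrsim\frac{\log L}{L}.
$$

## 4. Discussion

The guarantee of the disjunctive cause criterion has an approximate version, but the criterion has to change. It is not enough to ask whether a covariate is a cause (Example 1), or to set a cutoff on how strong a cause it is (Example 2). It is enough to ask what share of its connection to treatment and outcome is causal.

The resulting guarantee is uniform in the dimension but converges slowly, and we have not optimized its constants. Its main practical message is a caution. The belief that some subset of the covariates is nearly sufficient is much less useful than the belief that some subset is exactly sufficient, even when the graph is known.

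For score rules we have determined the optimal rate. For polynomial-time algorithms with full structural knowledge, we have only placed it between $1/L^2$ and $\log L/L$, assuming P ≠ NP. We also do not know whether efficient stable selection is possible under a weaker condition than Assumption 1, or in nonparametric models. Finally, our lower bounds concern the worst case over coefficients, as is appropriate when covariates are chosen before data are collected. They do not address rules that use data and are judged at the true coefficients only.

## Appendix A. Walks and bias

Put $K=1/(1-\rho)$. We use the following consequences of Assumption 1 throughout.

- The back-door walks that traverse exactly $n$ edges inside $Z$ have total weight $w_A^\top W^nw_Y\le\|W\|^n\le\rho^n$. Such a walk has at most $n/2$ colliders.
- We have $(f_v)_{v\in Z}=(I-W)^{-1}(w_A+w_Y)$, so $\sum_{v\in Z}s_v^2\le\sum_{v\in Z}f_v^2\le4K^2$.

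An *arch* is a walk $x\leftarrow\cdots\leftarrow z\to\cdots\to x'$ with at least one edge on each side of its source $z$. A back-door walk is open given $C$ exactly when it is a concatenation of arches that are joined at vertices of $C$ and whose interiors avoid $C$. This decomposition is unique.

### A.1 The walk expansion

The expansion (3) below is a conditional form of the path-tracing rule of Wright (1934).

*Proof of Proposition 1.* Let $B$ be the $Z\times Z$ matrix with $B_{vu}=b(u,v)$. Put
$$
U=Z\setminus C,\qquad R=(I-B_{UU})^{-1},\qquad G=B_{CU}R.
$$
The conditional precision matrix of $X_U$ given $X_C$ is
$$
(I-B_{UU})^\top(I-B_{UU})+B_{CU}^\top B_{CU},
$$
and its inverse is $R(I+G^\top G)^{-1}R^\top$.

The entries of $R$ sum over directed paths in $U$. Those of $G$ sum over directed paths that lie in $U$ except for a last vertex in $C$. Hence $R(G^\top G)^kR^\top$ sums over the open walks in $Z$ that join two vertices of $U$ and have $k$ colliders. At $b=w$, the sum of these matrices over $k$ is entrywise bounded by the corresponding block of $(I-W)^{-1}$. The Neumann series of $(I+G^\top G)^{-1}$ therefore converges absolutely whenever $|b|\le w$.

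Let $b_A=(b(u,A))_{u\in U}$ and $b_Y=(b(u,Y))_{u\in U}$. Then $\theta_C-\theta=\sigma(b)/\operatorname{var}(A\mid X_C)$, where
$$
\sigma(b)=b_A^\top R(I+G^\top G)^{-1}R^\top b_Y=\sum_{\pi}(-1)^{k(\pi)}b(\pi). \tag{3}
$$
Here $\pi$ ranges over the open back-door walks, $k(\pi)$ is the number of colliders, and $b(\pi)$ is the product of the coefficients along $\pi$. Since $\|B\|\le\|W\|$,
$$
1\le\operatorname{var}(A\mid X_C)\le\operatorname{var}(A)\le1+K^2. \tag{4}
$$
This proves $\operatorname{bias}(C)\le\Omega(C)$. It also shows that $\Omega(C)$ is the value of $b_A^\top R(I-G^\top G)^{-1}R^\top b_Y$ at $b=w$, which is computable in polynomial time.

For the other inequality, set $b=zw$ on the edges into $C$ and $b=w$ elsewhere. An open walk with $k$ colliders traverses edges into $C$ exactly $2k$ times, so (3) becomes
$$
F(z)=\sum_\pi(-z^2)^{k(\pi)}w(\pi).
$$
This series converges uniformly on the complex disc $|z|\le\rho^{-1/2}$, where $|F|\le m_1\equiv1/(1-\sqrt\rho)$. On $[-1,1]$ the coefficients are admissible, so $|F|\le m_0\equiv(1+K^2)\operatorname{bias}(C)$.

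The two-constants theorem (Ransford, 1995, §4.3) states that a holomorphic function with these bounds satisfies $|F(i)|\le m_0^\gamma m_1^{1-\gamma}$. Here $\gamma\in(0,1)$ is the harmonic measure of $[-1,1]$ at the point $i$ in the slit disc $\{|z|<\rho^{-1/2}\}\setminus[-1,1]$, which depends only on $\rho$. Since $F(i)=\Omega(C)$, the result follows. ∎

*Proof of Remark 1.* Let $\mu$ and $\tau^2$ be the conditional mean and variance of the latent index given $X_C$. Let $\psi=\phi/\{\Phi(1-\Phi)\}$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. By the formula for a truncated normal mean,
$$
\mathbb E[Y\mid A=1,X_C]-\mathbb E[Y\mid A=0,X_C]=\theta+\frac{\sigma(b)}{\tau}\,\psi(\mu/\tau).
$$
The function $\psi$ is bounded away from zero and grows at most linearly. By (4), applied to the index, both $\tau$ and $\mathbb E\psi(\mu/\tau)$ lie between positive constants depending only on $\rho$. ∎

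### A.2 A lower bound from disjoint paths

**Lemma A.1.** *Consider a family of back-door paths whose non-colliders lie outside $C$. Suppose each collider $x$ either belongs to $C$ or has a designated child $x'\in C$. Suppose also that the interior vertices and designated children, over the whole family, are all distinct. Let $\tilde w(\pi)$ be the weight of $\pi$, multiplied by $1/2$ for each non-collider and by $w(x,x')^2/2$ for each collider $x\notin C$. Then*
$$
\operatorname{bias}(C)\ge\frac1{1+K^2}\sum_\pi\tilde w(\pi).
$$

*Proof.* Set $b=w$ on the paths and on the edges to designated children, and $b=0$ elsewhere. The covariates attached to different paths are independent, so $\sigma(b)$ is a sum of one term per path. By changing the sign of the last coefficient on a path where necessary, we make every term nonnegative.

Fix a path. If a collider $x$ is outside $C$, integrate it out and rescale $x'$ to have unit error variance. Then $x'$ takes the place of $x$, and both incoming coefficients are multiplied by $w(x,x')/\{1+w(x,x')^2\}^{1/2}$. This factor is at most one, and its square is at least $w(x,x')^2/2$. We may therefore assume that every collider is in $C$.

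List the $n$ non-colliders in their order along the path. Their conditional precision matrix is tridiagonal, with diagonal entries at most $1+\rho^2\le2$. Up to sign, each off-diagonal entry is the product of the coefficients between two consecutive non-colliders. The corner entry of the inverse is, up to sign, the product of these $n-1$ entries divided by the determinant. The determinant is at most $2^n$ by Hadamard's inequality. Multiplying by the two end coefficients shows that the path contributes at least $\tilde w(\pi)$. Now apply (4). ∎

## Appendix B. Stability of the relative criterion

Richardson, Robins and Wang (2018) prove the exact result in two steps. A path left open by the disjunctive cause criterion is an inducing path, and an inducing path rules out every adjustment set. We make both steps quantitative.

For $t\in(0,1)$, let $I_k(t)$ be the total weight of the back-door walks that have exactly $k$ colliders, all in $C_t$, and whose non-colliders are all hidden.

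### B.1 Edges that cross the cutoff

The first step averages over the cutoff, a familiar device in the analysis of graph cuts. Dividing $s$ by $f$ is what makes the average independent of the dimension.

**Lemma B.1.** *Let $\hat h$ be as in Theorem 3. There is a function $E\ge0$ on $(0,1)$ such that*
$$
\Omega(\hat C_t)\le E(t)+\sum_{k\ge0}I_k(t),\qquad \int_0^1E(t)\frac{dt}{t}\le4K^2(1+\log\Delta).
$$

*Proof.* Put $\hat h=h$ outside $S$. Say that an edge $u\to v$ *crosses* $t$ if $\hat h_u\le t<\hat h_v$, and let
$$
E(t)=\sum_{u\to v\text{ crosses }t}f_u\,w(u,v)\,f_v.
$$

Write $f=f^A+f^Y$ according to the endpoint of the walk. The back-door walks that traverse $u\to v$ in either direction have total weight at most
$$
w(u,v)(f^A_uf^Y_v+f^A_vf^Y_u)\le f_u\,w(u,v)\,f_v.
$$
This includes the case $v\in\{A,Y\}$, with $f^A_A=f^Y_Y=1$ and $f^A_Y=f^Y_A=0$. Hence the walks that use a crossing edge have total weight at most $E(t)$.

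Now take a walk that is open given $\hat C_t$ and uses no crossing edge. The ends of each of its arches have $\hat h>t$. Moving from the ends towards the source, we find that every vertex of the arch has $\hat h>t$. The non-colliders are outside $\hat C_t$, so they must be hidden. The colliders lie in $\hat C_t\subseteq C_t$. This proves the first claim.

An edge $u\to v$ can cross only if $s_v>0$, and then $s_u>0$ too. The set of $t$ that it crosses has $dt/t$-measure at most $\log\Delta+h_v/h_u$. For each $u\in Z$ with $s_u>0$, equations (2) give
$$
\sum_vf_uw(u,v)f_v\le f_u^2,\qquad
\sum_vf_uw(u,v)f_v\frac{h_v}{h_u}=\frac{f_u}{h_u}\sum_vw(u,v)s_v=f_u^2.
$$
Summing over $u$ proves the second claim. ∎

### B.2 A quantitative inducing path lemma

**Lemma B.2.** *For every $C\subseteq S$, $t\in(0,1)$ and $k\ge0$,*
$$
I_k(t)\le72K^3\,t^{-2}\,\Omega(C)^{1/(k+1)}.
$$

The proof follows each collider downwards until it meets $C$, $A$ or $Y$. A single descent can have arbitrarily small weight, so the walks must be counted collectively, allowing a descent from one collider to return to another. For this count we borrow the entropy method with conditionally independent gluing, used for Sidorenko-type inequalities by Kopparty and Rossman (2011) and Szegedy (2014).

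*Proof.* Write $I=I_k(t)$ and assume $I>0$. Put $\bar C=C\cup\{A,Y\}$. For $c,c'\in\bar C$, let $M_C(c,c')$ be the total weight of the arches from $c$ to $c'$ whose interior avoids $C$. Define $\bar S$ and $M_S$ in the same way. We bound the entry $M_C^{k+1}(A,Y)$ from above and from below.

*Step 1: the upper bound.* Let $P$ be the matrix $[\,W\ \ w_A\ \ w_Y\,]$, so that $\|P\|^2\le3$. The matrix $M_C$ is entrywise at most a submatrix of $P^\top\big(\sum_nW^n\big)P$. Hence $\|M_C\|\le3K$.

Expand $M_C^{k+1}(A,Y)$ over sequences $A=c_0,c_1,\dots,c_{k+1}=Y$ in $\bar C$. Let $j$ be the first index with $c_j=Y$, and let $i$ be the last index before $j$ with $c_i=A$. The arches between positions $i$ and $j$ form an open back-door walk. There are at most $(k+1)^2\le4^k$ pairs $(i,j)$, so
$$
M_C^{k+1}(A,Y)\le\sum_{i<j}M_C^i(A,A)\,\Omega(C)\,M_C^{k+1-j}(Y,Y)\le(12K)^k\,\Omega(C). \tag{5}
$$

*Step 2: extending arches.* For $v\in\bar S$ and $c\in\bar C$, let $D(v,c)$ be the total weight of the directed paths from $v$ to $c$ whose only vertex in $\bar C$ is the last one. In particular, $D(v,c)=\mathbf 1\{v=c\}$ when $v\in\bar C$. Splitting directed paths at their first vertex in $\bar C$ gives
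$$
s_v=\sum_{c\in\bar C}D(v,c)s_c. \tag{6}
$$

Extending an arch with hidden interior by such paths at both ends gives an arch whose interior avoids $C$. The original ends can be recovered as the first vertices of $\bar S$ on either side of the source. Therefore
$$
M_C(c,c')\ge\sum_{v,v'\in\bar S}D(v,c)\,M_S(v,v')\,D(v',c'). \tag{7}
$$

*Step 3: a random chain of arches.* Set $V_0=A$ and $V_{k+1}=Y$, and draw $(V_1,\dots,V_k)\in C_t^k$ with probability $I^{-1}\prod_{j=0}^kM_S(V_j,V_{j+1})$. This sequence is a Markov chain. Given the sequence, draw $Q_0,\dots,Q_{k+1}\in\bar C$ independently, with
$$
\mathbb P(Q_j=c\mid V_j=v)=D(v,c)s_c/s_v. \tag{8}
$$
These are probability distributions by (6). Note that $Q_0=A$ and $Q_{k+1}=Y$.

Let $\Xi_j=(Q_j,V_j,V_{j+1},Q_{j+1})$ for $0\le j\le k$. We construct new quadruples $\Xi_0',\dots,\Xi_k'$. Draw $\Xi_0'$ from the law of $\Xi_0$. Then draw each $\Xi_j'$ from the law of $\Xi_j$, conditioned on its first entry being the last entry of $\Xi_{j-1}'$. By induction, $\Xi_j'$ has the same law as $\Xi_j$. Writing $H$ for Shannon entropy,
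$$
\begin{aligned}
H(\Xi_0',\dots,\Xi_k')&=\sum_{j=0}^kH(\Xi_j)-\sum_{j=1}^kH(Q_j)\\
&=\sum_{j=0}^kH(V_j,V_{j+1})+\sum_{j=1}^k\{2H(Q_j\mid V_j)-H(Q_j)\}.
\end{aligned}
$$

*Step 4: the lower bound.* For a nonnegative function $g$ on a finite set and a random element $\Xi$ of its support, Jensen's inequality gives
$$
\log\sum_xg(x)\ge\mathbb E\log g(\Xi)+H(\Xi). \tag{9}
$$
By (7), $M_C^{k+1}(A,Y)$ is at least a sum over chains of $k+1$ quadruples, where each quadruple $(c,v,v',c')$ contributes the factor $D(v,c)M_S(v,v')D(v',c')$. Applying (9) with the chain $(\Xi'_j)$ yields
$$
\begin{aligned}
\log M_C^{k+1}(A,Y)\ge{}&\sum_{j=0}^k\{\mathbb E\log M_S(V_j,V_{j+1})+H(V_j,V_{j+1})\}\\
&+\sum_{j=1}^k\{2\,\mathbb E\log D(V_j,Q_j)+2H(Q_j\mid V_j)-H(Q_j)\}.
\end{aligned}
$$
By the definition and the Markov property of $(V_j)$, the first sum equals $\log I+\sum_{j=1}^kH(V_j)$. By (8),
$$
\mathbb E\log D(V_j,Q_j)+H(Q_j\mid V_j)=\mathbb E\log(s_{V_j}/s_{Q_j}).
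$$
The lower bound thus equals
$$
\log I+\sum_{j=1}^k\Big(\big[H(V_j)+\mathbb E\log s_{V_j}^2\big]-\big[H(Q_j)+\mathbb E\log s_{Q_j}^2\big]\Big).
$$

Cutting a walk at its $j$th collider shows that
$$
\mathbb P(V_j=v)\le f_v^2/I\le s_v^2/(t^2I)\qquad(v\in C_t).
$$
So the first bracket is at least $\log(t^2I)$. By (9), the second bracket is at most $\log\sum_{c\in\bar C}s_c^2\le\log(6K^2)$. Hence
$$
M_C^{k+1}(A,Y)\ge I^{k+1}\{t^2/(6K^2)\}^k.
$$
Together with (5), this gives $I^{k+1}\le(72K^3t^{-2})^k\,\Omega(C)$, which implies the lemma. ∎

### B.3 The upper bounds

*Proof of Theorem 3.* By Proposition 1, some $C\subseteq S$ has $\Omega(C)\lesssim e^{-\gamma L}$. Let $k_0=\lceil\log L/\log(1/\rho)\rceil$. Since $k_0\lesssim\log L$, we can choose $c_0$ so that $c_0/\log L\le\gamma/(4k_0)$ for all $L\ge3$. Every cutoff that can be drawn then satisfies $t^{-2}\le e^{\gamma L/(2k_0)}$, and Lemma B.2 gives
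$$
\sum_{k<k_0}I_k(t)\lesssim k_0\,e^{-\gamma L/(2k_0)}\lesssim1/L.
$$
A walk with at least $k_0$ colliders traverses at least $2k_0$ edges inside $Z$, so
$$
\sum_{k\ge k_0}I_k(t)\le K\rho^{2k_0}\le K/L^2.
$$
Finally, Lemma B.1 gives $\mathbb E\,E(t)\le4K^2(1+\log\Delta)\log L/(c_0L)$. Adding the three bounds proves the theorem. ∎

*Proof of Theorem 1.* The scores are obtained by solving (2), and $\Omega$ is evaluated at most $|S|+1$ times. By Theorem 3 with $\hat h=h$,
$$
\operatorname{bias}(C_{\mathrm{rel}})\le\Omega(C_{\mathrm{rel}})\le\mathbb E\,\Omega(C_t)\lesssim\log L/L.
$$

To recover the exact result when $\beta^*=0$, take $t>0$ below every positive causal share. Then $C_t=C_0$ and no edge crosses $t$. Every $I_k(t)$ vanishes by Proposition 1 and Lemma B.2, so $\Omega(C_0)=0$. ∎

## Appendix C. Lower bounds

Fix a rational number $\epsilon\in(0,\rho/12]$ that depends only on $\rho$. In the constructions below, each symbol $\circ$ denotes a new hidden vertex.

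### C.1 Polynomial-time algorithms

We use the following result of Feige (1998, §2.1). Consider Boolean formulas in conjunctive normal form in which each clause contains three distinct variables and each variable occurs in exactly five clauses. There is an absolute constant $\zeta>0$ such that it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a fraction $\zeta$ of the clauses.

*Proof of Theorem 2.* Take such a formula with $m$ clauses. Put
$$
T=\lceil2L\rceil+1,\qquad\delta=\frac1{3\lceil\sqrt m\rceil},\qquad\epsilon'=\frac{\epsilon}{\lceil\sqrt T\rceil}.
$$

*The instance.*

- For each variable $x$, create hidden *hubs* $g_x^A,g_x,g_x^Y$, with edges $g_x^A\to A$ and $g_x^Y\to Y$ of weight $\delta$.
- For each occurrence $o$ of $x$ in a clause, create a chain of measured vertices $o_*\to o_T\to\cdots\to o_1$ with weights $\epsilon$. Add edges $o_1\to A$ and $o_1\to Y$ of weight $\delta$.
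- For $1\le i\le T$, give $o_i$ one hub as a further parent, with weight $\epsilon'$. For even $i$ this hub is $g_x$. For odd $i$ it is $g_x^A$ if the occurrence is positive, and $g_x^Y$ if it is negated.
- For each clause, with occurrences $o,o',o''$, create the path
$$
A\leftarrow\circ\to o_*\leftarrow\circ\to o_*'\leftarrow\circ\to o_*''\leftarrow\circ\to Y. \tag{10}
$$
Its two end edges have weight $\delta$ and its other edges have weight $\epsilon$.

The edges of weight $\epsilon'$ from the hubs form disjoint stars with at most $5T$ leaves each. The other edges inside $Z$ form a graph of maximum degree three. Hence $\|W\|\le(\sqrt5+3)\epsilon\le\rho/2$. Each of $A$ and $Y$ has at most $5m$ parents in $Z$, so Assumption 1 holds.

*A satisfying assignment gives $\beta^*\le\beta$.* For each occurrence whose literal is false, put its whole chain in $C$. For each occurrence whose literal is true, put only $o_1$ in $C$.

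An open walk never uses an edge out of $C$. We claim that every open back-door walk uses some edge $o_*\to o_T$. To see this, delete all those edges and all edges out of $C$. Inside $Z$, the clause paths and the parts belonging to different variables are now disconnected from one another.

Each clause path contains the vertex $o_*$ of a true literal. This vertex is now childless and is outside $C$, so no open walk visits it. If a variable $x$ is true, the chains of its negated occurrences lie in $C$. The component of $g_x^Y$ is then a star with no edge into $A$, and $g_x^Y$ is the only remaining parent of $Y$ that belongs to $x$. If $x$ is false, the same argument applies to $g_x^A$. No open back-door walk is left, which proves the claim.

If an open walk uses $o_*\to o_T$, then $o_*\notin C$, so the literal is true. The arch containing this edge must then descend all the way to $o_1$. The walk therefore traverses at least $T$ edges inside $Z$. As $\|W\|\le1/2$,
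$$
\operatorname{bias}(C)\le\Omega(C)\le\sum_{n\ge T}2^{-n}=2^{1-T}\le\beta.
$$

*A set with small bias gives a good assignment.* Let $C\subseteq S$ be arbitrary. Call an occurrence *missing* if $o_1\notin C$, *full* if $o_1,\dots,o_T\in C$, and *broken* otherwise. A broken occurrence has an index $i<T$ with $o_i\in C$ and $o_{i+1}\notin C$. Its two hubs are then joined by the open path
$$
\text{hub}\to o_i\leftarrow o_{i+1}\leftarrow\text{hub}.
$$

Call a variable *bad* if it has a missing occurrence, or if it has both a broken positive occurrence and a broken negated occurrence. In the first case, $A\leftarrow o_1\to Y$ is open. In the second, there is an open back-door path through $g_x^A$, $g_x$ and $g_x^Y$. In the notation of Lemma A.1, either path has
$$
\tilde w\ge2^{-5}\delta^2\epsilon^2(\epsilon')^4\gtrsim\frac1{mT^2}.
$$
Paths from different variables have disjoint interiors. If at least $\zeta m/10$ variables are bad, Lemma A.1 gives $\operatorname{bias}(C)\gtrsim1/T^2$.

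Now set each variable to true exactly when it has a broken positive occurrence. If a variable is not bad, all its broken occurrences are true literals, so all its false literals are full. Suppose that this assignment violates at least $\zeta m$ clauses and that fewer than $\zeta m/10$ variables are bad. Then at least $\zeta m/2$ violated clauses contain no bad variable, and so have three full occurrences. On the path (10) of such a clause, each collider $o_*$ has its child $o_T$ in $C$. Lemma A.1 gives
$$
\operatorname{bias}(C)\gtrsim m\delta^2\epsilon^{12}\gtrsim1.
$$

Consequently, there is $c>0$ such that any $C$ with $\operatorname{bias}(C)<c/L^2$ yields, in polynomial time, an assignment violating fewer than $\zeta m$ clauses. Choose $\beta_0$ so that $\beta<c/L^2$ for all $\beta\le\beta_0$. Both assertions now follow from Feige's result. ∎

### C.2 Score rules

*Proof of Theorem 4.* Put
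$$
r=\Big\lfloor\frac{\log L}{2\log(16/\epsilon^2)}\Big\rfloor,\qquad T=\lceil L/r\rceil,\qquad N=\lceil(16/\epsilon^2)^r\rceil,\qquad\delta=\frac{\epsilon^2}{6\sqrt T}.
$$
For small $\beta$ we have $r\ge1$, $8\le N\le\sqrt L+1$ and $Nr\le T$. Moreover, $\delta^2\gtrsim\log L/L$.

*The instance.* Start from the following back-door paths, which have disjoint interiors:
$$
\begin{aligned}
\pi_0&:\ A\leftarrow\circ\to u_0\to Y,\\
\pi_i&:\ A\leftarrow\circ\to u_i\to v_i\leftarrow\circ\to Y&&(1\le i\le T),\\
\pi_j'&:\ A\leftarrow\circ\to m_{j1}\leftarrow\circ\to\cdots\leftarrow\circ\to m_{jr}\leftarrow\circ\to Y&&(1\le j\le N).
\end{aligned}
$$
Their end edges have weight $\delta$ and their other edges have weight $\epsilon$. Add an edge $v_i\to Y$ of weight $\delta\epsilon^{i-1}$ for each $i$. For each $m_{jl}$, add a path $m_{jl}\to d_{jl}\to Y$ with weights $\epsilon^T$ and $\delta$. Let $S$ consist of the $u_i$, $v_i$, $m_{jl}$ and $d_{jl}$, so that $|S|\le5T$. Then
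$$
s_{u_{i-1}}=s_{v_i}=\delta\epsilon^{i-1},\qquad s_{u_T}=s_{m_{jl}}=\delta\epsilon^T. \tag{11}
$$

Next we make $f$ constant on $S$. For each $x\in S$, add hidden vertices $z_x,z_x'$ and edges
$$
x\to z_x\leftarrow z_x'\to A
$$
with weights $\epsilon$, $\epsilon$ and $\lambda_x$. Since $z_x$ is hidden and childless, this changes neither (11) nor the open back-door walks.

We choose the $\lambda_x$ by exhibiting a solution of (2) with $f_x=2\delta$ for all $x\in S$. The equation at each vertex $\circ$ determines a value $f_\circ\in[0,2\delta]$. In the equation at $x\in S$, the terms other than $\epsilon f_{z_x}$ sum to at most $\delta+6\epsilon\delta\le3\delta/2$. That equation therefore determines a value $f_{z_x}\in[\delta/(2\epsilon),2\delta/\epsilon]$. The equations at $z_x$ and $z_x'$ then hold with
$$
f_{z_x'}=f_{z_x}/\epsilon-2\delta,\qquad\lambda_x=(1/\epsilon-\epsilon)f_{z_x}-2\delta\in(0,2\delta/\epsilon^2].
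$$

Degrees inside $Z$ are at most four, so $\|W\|\le4\epsilon$. Each of $A$ and $Y$ has at most $8T$ parents in $Z$, with weights at most $2\delta/\epsilon^2=1/(3\sqrt T)$. Thus Assumption 1 holds, and the exhibited solution of (2) is the unique one.

*The instance has $\beta^*\le\beta$.* Let $C^*$ be $S$ with all the $m_{jl}$ removed. An open walk cannot use an edge out of any $u_i$ or $d_{jl}$, so it must travel the length of some $\pi_j'$. It can pass each $m_{jl}$ only by descending to $d_{jl}$ and returning. It therefore traverses the edges $m_{jl}\to d_{jl}$ at least $2r$ times.

If the weights of these edges were raised from $\epsilon^T$ to $\epsilon$, the total weight of all back-door walks would still be at most $1/(1-4\epsilon)\le2$. Hence
$$
\operatorname{bias}(C^*)\le\Omega(C^*)\le2\epsilon^{2r(T-1)}\le e^{-rT}\le\beta.
$$

*Every score rule fails.* Permute the names of the measured covariates uniformly at random before passing their scores to the rule. Let $C$ be the selected set, viewed in the original graph. Since $f$ is constant on $S$, the law of $C$ is invariant under every permutation of $S$ that preserves $s$. It suffices to show that $\mathbb E\operatorname{bias}(C)\gtrsim\delta^2$, because the same bound then holds for some fixed naming.

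Let $p_i=\mathbb P(u_i\in C)$. By (11), $\mathbb P(v_i\in C)=p_{i-1}$. The path $\pi_0$ is open with probability $1-p_0$. For $i\ge1$, the path $\pi_i$ is open with probability
$$
\mathbb P(v_i\in C,\ u_i\notin C)\ge p_{i-1}-p_i.
$$
So the expected number of open paths among $\pi_0,\dots,\pi_T$ is at least $1-p_T$. If $p_T\le1/2$, Lemma A.1 gives $\mathbb E\operatorname{bias}(C)\gtrsim\delta^2$.

Suppose instead that $p_T>1/2$. The $n=Nr+1$ vertices $u_T$ and $m_{jl}$ are selected exchangeably. The number $J$ of them that are selected has $\mathbb EJ>n/2$, so $\mathbb P(J\ge n/4)\ge1/3$. Since $r\le n/8$, given any value $J\ge n/4$, all $r$ colliders of $\pi_j'$ are selected with probability
$$
\prod_{l=0}^{r-1}\frac{J-l}{n-l}\ge8^{-r}.
$$
Each open $\pi_j'$ has $\tilde w=2^{-r-1}\delta^2\epsilon^{2r}$. Lemma A.1 now gives
$$
\mathbb E\operatorname{bias}(C)\gtrsim N(\epsilon^2/16)^r\delta^2\ge\delta^2.\qquad∎
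$$
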